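# Pruning Cross-Sums for POMDPs: A Case-Free Proof of the Intersection Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the theorem on which Feng and Zilberstein base region-based incremental pruning: a sum of vectors survives the pruning of a cross-sum exactly when the witness regions of its terms have a common point. Instead of comparing competing sums term by term, we express "$b$ is a witness" as containment in one set that is closed under addition. The theorem then follows for any number of summands, with no case distinction, no maxima and no convex geometry. The theorem is elementary and the earlier arguments are already short, so the simplification is modest. The same proof also covers closed regions, numerical tolerances and lexicographic tie-breaking.

## 1 INTRODUCTION

A partially observable Markov decision process (POMDP) describes sequential decisions made without direct access to the state of the world. Exact solution methods store the value function as a finite set of vectors and improve it by dynamic programming (DP). Each update forms cross-sums of vector sets, with one set per observation. These can be exponentially large, and most of the running time goes into linear programs (LPs) that decide which vectors to keep.

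Incremental pruning (IP) discards vectors as the cross-sum is built (Zhang & Liu 1996; Cassandra, Littman, & Zhang 1997). For two sets, the surviving sums are those whose terms have intersecting witness regions, as Zhang and Lee (1998) state explicitly. The main theorem of Feng and Zilberstein (2004, Theorem 2) extends this criterion to any number of sets. It lets them bound the size of every LP by the size of the input. They omit the proof, but two known arguments supply one. The first exchanges single summands, and the second decomposes the faces of a Minkowski sum.

Both arguments handle weak and strict inequalities separately, because a competing sum may share some terms with the sum being tested. We remove that step by adjoining the origin to an open half-space. The resulting set is the positive cone of a partial order, a standard object in the theory of ordered groups (Fuchs 1963). Scott (2026) uses orders in a related way, decomposing faces of sums of convex sets by minimization with respect to a preorder. Our contribution is only the resulting form of the proof.

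Sections 2 and 3 fix the notation, and Section 4 recalls the two known arguments. Section 5 proves the theorem and derives the algorithmic guarantee that rests on it. Section 6 compares the proofs, and Section 7 concludes.

## 2 PARTIALLY OBSERVABLE MARKOV DECISION PROCESSES

Let $S$ be the finite set of states and $\mathcal B$ the set of *beliefs*, that is, probability distributions on $S$. A finite nonempty set $\mathcal U\subseteq\mathbb R^S$ represents the value function $b\mapsto\max_{u\in\mathcal U}b\cdot u$. The DP update preserves this form (Smallwood & Sondik 1973).

The *witness region* of $u\in\mathcal U$ is

$$\mathcal B^u_{\mathcal U}=\{b\in\mathcal B \mid b\cdot(u-u')>0\ \text{ for all } u'\in\mathcal U\setminus\{u\}\}. \tag{1}$$

We say that its elements *witness* $u$. A belief witnesses at most one vector of a given set. Pruning keeps the vectors that have a witness:

$$\mathbb{PR}(\mathcal U)=\{u\in\mathcal U\mid \mathcal B^u_{\mathcal U}\neq\emptyset\}. \tag{2}$$

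These are the definitions used by Feng and Zilberstein.

## 3 INCREMENTAL PRUNING

The *cross-sum* of $\mathcal V_1,\dots,\mathcal V_k$ is

$$\oplus_i\mathcal V_i=\{u_1+\dots+u_k\mid u_i\in\mathcal V_i\}.$$

It is a set, so a vector with several decompositions occurs only once. For each action, the DP update must compute

$$\mathcal V=\mathbb{PR}(\oplus_i\mathcal V_i),$$

where $k$ is the number of observations. IP adds one set at a time and prunes after each addition. When it adds $\mathcal V_t$ to the pruned sum of $\mathcal V_{t+1},\dots,\mathcal V_k$, it forms

$$|\mathcal V_t|\cdot|\mathbb{PR}(\oplus_{i>t}\mathcal V_i)| \tag{3}$$

candidates. Each is tested against the survivors found so far, so one LP may have about $|\mathcal V|$ constraints.

## 4 PRUNING A SUM OF TWO SETS

We review the known arguments in the two-set case. Both extend to $k$ sets, and neither is used in Section 5.

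**Theorem 1** *For $u\in\mathcal U$ and $w\in\mathcal W$, the vector $u+w$ belongs to $\mathbb{PR}(\mathcal U\oplus\mathcal W)$ exactly when $\mathcal B^u_{\mathcal U}$ meets $\mathcal B^w_{\mathcal W}$.*

### 4.1 THE EXCHANGE ARGUMENT

Suppose $b$ witnesses $u+w$. For $u'\neq u$ in $\mathcal U$, the vector $u'+w$ lies in the cross-sum and differs from $u+w$. It therefore has a smaller value at $b$, and cancelling $b\cdot w$ gives $b\cdot u>b\cdot u'$. The same reasoning applies to $w$.

Conversely, suppose $b$ witnesses both $u$ and $w$, and consider a competitor $u'+w'\ne u+w$. Either $u'=u$ or $b\cdot u>b\cdot u'$, so $b\cdot u\ge b\cdot u'$ in both cases. Likewise $b\cdot w\ge b\cdot w'$. Since the sums differ, some term differs, and its inequality is strict. Adding the two inequalities shows that $b$ witnesses $u+w$.

Exchanging one summand is the idea behind the witness algorithm (Littman 1994; Kaelbling, Littman, & Cassandra 1998). It also appears in Lemma 1 of Cassandra, Littman, and Zhang (1997).

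### 4.2 THE FACE ARGUMENT

Fix $b$, and let $F(\mathcal U)$ be the set of maximizers of $b\cdot x$ over $\mathcal U$. First, the maximum over $\mathcal U\oplus\mathcal W$ is the sum of the two maxima. Second, a sum attains it only when both terms attain theirs, so $F(\mathcal U\oplus\mathcal W)=F(\mathcal U)\oplus F(\mathcal W)$. Third, a cross-sum of nonempty sets is a single point exactly when each set is. Together these facts give Theorem 1.

This is the classical route for Minkowski sums (Schneider 1993, Theorem 1.7.5; Fukuda 2004). It also shows that the normal fan of a sum of polytopes is the common refinement of their normal fans (Ziegler 1995, Proposition 7.12).

## 5 PRUNING A SUM OF MANY SETS

Let $\mathcal V_1,\dots,\mathcal V_k$ be finite nonempty sets of vectors. Feng and Zilberstein assume that each is already pruned and has at least two elements. We need neither assumption.

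### 5.1 THE INTERSECTION THEOREM

Write $u-\mathcal U$ for $\{u-u'\mid u'\in\mathcal U\}$. When $u\in\mathcal U$, this set contains the zero vector, which we deliberately keep.

**Theorem 2** *Choose $v_i\in\mathcal V_i$ for each $i$, and put $v=\sum_i v_i$ and $\mathcal W=\oplus_i\mathcal V_i$. Then*

$$\mathcal B^v_{\mathcal W}=\bigcap_i\mathcal B^{v_i}_{\mathcal V_i}. \tag{4}$$

*In particular, by (2), $v\in\mathbb{PR}(\mathcal W)$ if and only if this intersection is nonempty.*

**Proof.** Fix a belief $b$. The set

$$H=\{x\mid b\cdot x>0\}\cup\{0\}$$

is closed under addition, and (1) says that $b\in\mathcal B^u_{\mathcal U}$ exactly when $u-\mathcal U\subseteq H$. Every $v_i-\mathcal V_i$ contains $0$, so

$$\bigcup_i\,(v_i-\mathcal V_i)\ \subseteq\ \bigoplus_i\,(v_i-\mathcal V_i)\ =\ v-\mathcal W. \tag{5}$$

Thus $H$ contains the left side of (5) if it contains the right side, and the converse holds by closure under addition. This is (4). ∎

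### 5.2 INTERSECTION-BASED INCREMENTAL PRUNING (IBIP)

For completeness, we deduce the guarantee that Feng and Zilberstein draw from the theorem. Let $I_t$ be the set of tuples $(v_t,\dots,v_k)$, with $v_i\in\mathcal V_i$, whose witness regions have a common point. Let $I_{k+1}$ consist of the empty tuple, whose region is all of $\mathcal B$.

For $t=k,\dots,1$, their IBIP algorithm extends each tuple of $I_{t+1}$ by each $v_t\in\mathcal V_t$. It keeps the extension when the regions intersect, that is, when the following LP has a positive optimum:

$$\text{maximize } d\quad\text{subject to}\quad b\in\mathcal B,\quad d\le1,\quad b\cdot(v_i-u)\ge d\ \ \ (i\ge t,\ u\in\mathcal V_i\setminus\{v_i\}).$$

The inequalities in the last group are the *region constraints*. The output is the set of sums of the final tuples. Step $k$ may be skipped if $\mathcal V_k$ is already pruned.

**Corollary 3** *IBIP outputs $\mathcal V=\mathbb{PR}(\oplus_i\mathcal V_i)$. At each step $t<k$, it solves the number of LPs given by (3). In total it solves at most $|\mathcal V|\sum_i|\mathcal V_i|$ LPs, each with at most $\sum_i(|\mathcal V_i|-1)$ region constraints.*

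**Proof.** Deleting the first entry of a tuple in $I_t$ leaves a tuple in $I_{t+1}$. Hence step $t$ finds exactly $I_t$, using $|\mathcal V_t|\,|I_{t+1}|$ LPs of the stated size.

By Theorem 2, summation maps $I_t$ onto $\mathbb{PR}(\oplus_{i\ge t}\mathcal V_i)$. Two tuples of $I_t$ with the same sum have the same nonempty intersection, by (4). They are then equal, since a belief witnesses at most one vector of each $\mathcal V_i$. Summation is therefore a bijection, which gives both correctness and the count (3).

For the total, it suffices to show that every tuple of $I_{t+1}$ extends to a tuple of $I_t$, since then $|I_{t+1}|\le|I_t|\le\dots\le|I_1|=|\mathcal V|$. Take $b$ in the tuple's intersection. For $\varepsilon>0$, let $b_\varepsilon$ be the belief proportional to $b+(\varepsilon,\varepsilon^2,\dots,\varepsilon^{|S|})$. For small $\varepsilon$, it still satisfies the tuple's finitely many strict inequalities. For distinct $u,u'\in\mathcal V_t$, the quantity $b_\varepsilon\cdot(u-u')$ is a positive multiple of a nonconstant polynomial in $\varepsilon$, so it vanishes for only finitely many $\varepsilon$. For some small $\varepsilon$, then, $\mathcal V_t$ has a unique best vector at $b_\varepsilon$, and this vector extends the tuple. ∎

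The monotonicity in the last paragraph was noted by Cassandra, Littman, and Zhang (1997, Equation 11). The perturbation is the usual lexicographic one.

## 6 COMPARISON OF THE PROOFS

### 6.1 STEPS REMOVED

The face argument needs three facts: additivity of the maximum, its equality case, and the criterion for a cross-sum to be a single point. The proof in Section 5.1 uses none of them. It never takes a maximum, and it does not use finiteness.

The exchange argument is the simplest earlier proof known to us, and ours is a streamlining of it. The inclusion in (5) does the work of the exchange, and closure under addition does the work of adding inequalities. Three steps of the exchange argument disappear:

1. checking that an exchanged sum differs from the original;
2. separating a competitor's unchanged terms from its changed terms to obtain weak inequalities;
3. finding a changed term to restore strictness.

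All three arise because definition (1) excludes $u'=u$. Putting $0$ in $H$ deals with that exclusion once. In their place we need only the fact that an open half-space together with the origin is closed under addition, which involves neither the sets $\mathcal V_i$ nor the decompositions of a sum.

### 6.2 OTHER NOTIONS OF DOMINANCE

The proof shows that for *any* set $H$ closed under addition, $v-\mathcal W\subseteq H$ if and only if $v_i-\mathcal V_i\subseteq H$ for all $i$. Each set in Table 1 is closed under addition. Hence (4) holds for each corresponding kind of region, with no change to the argument.

Table 1: Four kinds of region covered by the proof.

| $H$ | Meaning of $u-\mathcal U\subseteq H$ |
|---|---|
| $\{x\mid b\cdot x>0\}\cup\{0\}$ | $b$ witnesses $u$ |
| $\{x\mid b\cdot x\ge0\}$ | $u$ is best at $b$, with ties allowed |
| $\{x\mid b\cdot x>\delta\}\cup\{0\}$, where $\delta\ge0$ | $u$ beats every other vector at $b$ by more than $\delta$ |
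| $\{x\mid (b\cdot x,\,x)\ge_{lex}0\}$ | $u$ is the lexicographically largest of the best vectors at $b$ |

The third row applies to implementations that accept a vector only when its margin exceeds a tolerance $\delta$. It shows that testing against the region constraints accepts the same sums as testing against the whole cross-sum, with no loss in $\delta$ as $k$ grows.

## 7 CONCLUSIONS

We have proved the intersection theorem for any number of vector sets directly from the definitions, with no minimality or general-position assumption. Once a witness is described by containment in a set closed under addition, the theorem reduces to the single inclusion (5). The bounds for IBIP follow from the theorem and a standard perturbation.
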